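# A Polynomial Lower Bound on the Worst-Case Convergence Time of Scalable Multirate Multicast Rate Control on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract—** A rate control algorithm for multirate multicast is called scalable when the feedback crossing a link does not grow with the number of receivers behind it. We show that no such algorithm can always converge quickly. For infinitely many $N$, we construct a binary tree of depth $O(\log N)$ with one source, polylogarithmically many groups, and $N$ receivers of utility $\ln x$. On this tree, any algorithm that sends at most $N^{1/10}$ bits up each link per iteration needs $N^{1/10}$ iterations, in the worst case, to find feasible rates within $N^{-5}$ of the maximum total utility. On a similar tree, with exponent $1/71$ in place of $1/10$, the same holds for bringing every receiver within a factor of two of its proportionally fair rate. The algorithm may be randomized and may use unlimited memory and computation. The main step is a tree-structured linear system that carries out a long sequential computation while magnifying errors only polynomially.

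## I. INTRODUCTION

In multirate multicast, the receivers of one group may be served at different rates. The group loads each link with the largest rate among its receivers downstream. Kar, Sarkar and Tassiulas [1] posed the problem of maximizing total receiver utility in this setting, extending the unicast framework of [2], [3]. Their central requirement was scalability. A node should merge the feedback of its children, and should never have to handle data for all the receivers below it. They gave two convergent algorithms of this kind, and others followed [4], [5].

This requirement limits the cost of one iteration, but not the number of iterations. For $N$ receivers, $M$ groups and accuracy $\varepsilon$, one would like that number to be polynomial in $M$, $\log N$ and $\log(1/\varepsilon)$. The dependence on $\varepsilon$ matters because an allocation with nearly optimal average utility can still give some receivers entirely wrong rates.

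The most favorable case appears to be a shallow tree with a single source. One round trip reaches the whole network, and the two sides of a link interact through only $M$ rates. If each side were a single agent, a cutting-plane exchange would solve the problem with a number of bits polynomial in $M$ and $\log(N/\varepsilon)$ [6], [7]. Thus neither distance nor any single link is an obstacle.

In this paper, we show that the goal is unattainable even in this case. With polylogarithmically many groups, any algorithm with short feedback packets needs $N^{\Omega(1)}$ iterations in the worst case. This holds when total utility is required to inverse-polynomial accuracy. It also holds when every receiver must be within a factor of two of its proportionally fair rate. For linear utilities, we show that the delay can be caused by the departure of one receiver, after the algorithm has already run for polynomially many iterations.

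The known upper bounds all have a polynomial factor in $N$ or $1/\varepsilon$. Width-independent methods for fair packing [8], [9], [10] are fast for a fixed average error per user, but depend polynomially on that error. Interior-point methods can take each Newton step by passing short messages along a tree [11], and they run in nearly linear total time when the treewidth is small [12]. Their standard iteration bound, however, is of order $\sqrt N$. The methods of [13], [14] query each low-dimensional term of an objective only a few times on average, but make the queries one after another. Our result shows that short messages and polylogarithmic iteration counts cannot be combined at high accuracy.

The earlier lower bounds that we know of concern other obstacles. They rely on distance [15], on congestion in networks far from trees [16], on high-dimensional functions [17], or on the behavior of a particular dynamic programming method [18]. None of them gives a superpolylogarithmic bound for arbitrary algorithms in our setting.

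Our proof reduces from pointer chasing, and Lemma 1 is a standard argument in the line of [19]. Simulating a computation by a linear program goes back to [20]. Error-correcting codes have been used to embed discrete paths in continuous problems [21]. The new ingredient is a construction that stops errors from compounding, although the parts of the linear program share only a few variables. It uses the polynomial designs of [22], and its use of redundancy is in the spirit of [23].

Section II gives the model and the results, and Section III explains the approach. Section IV constructs the linear system, and Section V implements it on a multicast tree. Section VI treats strictly concave utilities, and Section VII concludes.

## II. PROBLEM STATEMENT

### A. The Optimization Problem

The network is a tree whose links are directed away from a single source. Link $l$ has capacity $c_l$. There are $M$ groups and $N$ receivers. Each receiver belongs to one group and is located at a leaf, which it may share with other receivers. Receiver $r$ has rate $x_r$, minimum rate $b_r$ and maximum rate $B_r$.

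Let $y_{g,l}$ be the largest rate of a receiver of group $g$ downstream of link $l$, or zero if there is none. The problem is

$$
\mathbf P:\qquad \max \sum_r U(x_r)
$$

subject to

$$
\sum_g y_{g,l}\le c_l\quad\text{for all } l, \tag{1}
$$

$$
b_r\le x_r\le B_r\quad\text{for all } r. \tag{2}
$$

This is the problem of [1], restricted to a common tree and a common utility function. A rate vector is *$\varepsilon$-optimal* if it is feasible and its total utility is within $\varepsilon$ of the maximum. For $U=\ln$, the optimal rates are called *proportionally fair*.

Two conditions are imposed in [1].

*Assumption 1:* Some vector satisfying (2) satisfies every constraint in (1) strictly.

*Assumption 2:* On each interval $[b_r,B_r]$, the function $U$ is increasing and twice continuously differentiable, and $-U''$ is bounded below by a positive number.

All our instances satisfy Assumption 1. Those of Theorems 2 and 3 also satisfy Assumption 2.

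### B. Algorithms with Limited Feedback

The tree, the groups, the capacities, the minimum rates and $U$ are known everywhere. Only $B_r$ is private to receiver $r$.

An *iteration* has two passes. First, forward packets travel from the source to the leaves. Then backward packets travel from the leaves to the source. A node may compute each packet from everything it has seen. An algorithm has *$K$-bit feedback* if, in each iteration, the backward packet on each link consists of $K$ bits, counting all groups together.

We place no limit on forward packets, memory, computation or shared randomness. When the algorithm stops, each receiver names a rate, possibly after one more forward pass.

The algorithms of [1], run in finite precision, fit this model with $O(M)$ numbers per backward packet. One synchronous round of $K$-bit messages between neighbors can also be simulated by one iteration.

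### C. Main Results

Probabilities below are over both the instance and the algorithm. In particular, each algorithm fails on some fixed instance with the stated probability. The distributions in Theorems 2 and 3 vary only the maximum rates.

**Theorem 1:** Let $k,h\ge2$ be integers, let $T=k^h$, and let $U(x)=x$. There is a binary tree of depth $O(\log N)$ with

$$
M=O(k^6h^7),\qquad N\le (36kh)^{8h+7}\,T,
$$

and there is a distribution of the maximum rates and of one distinguished receiver, with the following property.

Let any algorithm with $T$-bit feedback run for at most $T$ iterations. Let the distinguished receiver then lower its maximum rate to zero, and let the algorithm run for fewer than $T$ further iterations. With probability at least $0.99$, the named vector is at distance more than $1/3$, in the maximum norm, from every $(1/N)$-optimal vector of the new instance.

The choice $k=2$ gives $T=2^{\Omega(M^{1/7})}$. The choice $k=h^9$ gives

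$$
N\le 36^{8h+7}h^{89h+70}\le h^{90h}=T^{10} \tag{3}
$$

for large $h$. The construction has $N\ge T$, so this choice also gives $M=(\log N)^{O(1)}$.

**Theorem 2:** Fix a function $U$ that is twice continuously differentiable near $1$, with $U'(1)>0>U''(1)$; an example is $U=\ln$. For infinitely many $N$, there is a distribution of instances on a binary tree of depth $O(\log N)$, with $N$ receivers and $(\log N)^{O(1)}$ groups, with the following property. Any algorithm with $N^{1/10}$-bit feedback, run for fewer than $N^{1/10}$ iterations, names an $N^{-5}$-optimal vector with probability at most $0.01$.

**Theorem 3:** Let $U=\ln$. For infinitely many $N$, there is a distribution of instances on a binary tree of depth $O(\log N)$, with $N$ receivers and $(\log N)^{O(1)}$ groups, with the following property. Let any algorithm with $N^{1/71}$-bit feedback run for fewer than $N^{1/71}$ iterations. With probability at least $0.99$, some receiver names a rate that differs from its proportionally fair rate by a factor greater than two.

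## III. SOLUTION APPROACH

### A. Pointer Chasing

Let $A$ be a set of $n$ *pointers*. Let $G_1,\dots,G_T$ be independent uniformly random functions from $A$ to $A$, called *tables*. Choose $a_0\in A$ uniformly and independently, and put $a_i=G_i(a_{i-1})$.

Player $i$ holds $G_i$. The players write on a common board in rounds. In each round they simultaneously write messages of prescribed lengths. Each message is a function of the writer's table and the earlier contents of the board. After some initial rounds, $a_0$ is written on the board.

**Lemma 1:** Suppose that each player writes at most $C$ bits in total, and that fewer than $T$ rounds follow the announcement of $a_0$. Then any guess of $a_T$ made from the board is correct with probability at most $1/n+T\sqrt{C/n}$.

*Proof:* By adding empty rounds, assume that exactly $T-1$ rounds follow the announcement. Let $\Pi_r$ be the board after $r$ of them, and let $Z_r=(\Pi_r,G_1,\dots,G_r)$. Note that $Z_r$ determines $a_r$. Let $\Delta_r$ be the expected total variation distance between the law of $a_{r+1}$ given $Z_r$ and the uniform law.

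Each message restricts only the table of its writer. The tables therefore remain independent given the board.

For $r\ge1$, let $Y$ consist of $\Pi_{r-1}$ and the message of player $r+1$ in round $r$. For $r=0$, let $Y$ be the board just before $a_0$ appears. In both cases, the law of $G_{r+1}$ given $Z_r$ equals its law given $Y$. Let $\tau(Y,a)$ be the distance from uniform of the law of $G_{r+1}(a)$ given $Y$. Then

$$
\Delta_r=\mathbb E\,\tau(Y,a_r).
$$

By the chain rule, only the messages of player $r+1$ contribute to $I(G_{r+1};Y)$, so this information is at most $C$ bits. The entries of a table are independent, so $\sum_a I(G_{r+1}(a);Y)\le C$. Pinsker's and Jensen's inequalities give

$$
\mathbb E\,\frac1n\sum_{a}\tau(Y,a)\le\sqrt{C/n}.
$$

Since $a_0$ is uniform and independent of the earlier board, $\Delta_0\le\sqrt{C/n}$.

For $r\ge1$, condition on $Z_{r-1}$. Then $a_r$ is a function of $G_r$ and $Y$ is a function of $G_{r+1}$, so the two are independent. Replacing $a_r$ by an independent uniform pointer changes $\mathbb E\,\tau(Y,a_r)$ by at most $\Delta_{r-1}$. Hence $\Delta_r\le\Delta_{r-1}+\sqrt{C/n}$.

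It follows that $\Delta_{T-1}\le T\sqrt{C/n}$. The guess is a function of $Z_{T-1}$, and the lemma follows. ∎

### B. The Problem of Error Growth

We will store the tables in the maximum rates of receivers, so that near-optimal rates reveal $a_T$. Pointers must be passed between tables as short vectors of rates, and the constraints relating them are convex. Such constraints also admit mixtures of the correct pointer with wrong ones.

In our encoding, one table can magnify this error by a factor $1+1/k$. A chain of $T$ tables could magnify it exponentially. A direct construction would therefore say nothing at inverse-polynomial accuracy.

We instead take a chain of only $k$ steps, which magnifies errors by less than $3$, and make many replicas of it. Each pointer uses its own set of replicas, and two pointers share at most a fraction $1/(3k)$ of theirs. Error is magnified only in the shared replicas. After the outputs are averaged, the factor is

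$$
1+3\cdot\frac1{3k}=1+\frac1k.
$$

Thus $k$ steps behave like one, and the construction can be repeated. The next section makes this precise.

## IV. A STABLE LINEAR SYSTEM

### A. Signals

Fix $k,h\ge2$ and $T=k^h$. By Bertrand's postulate, there is a prime $q$ with $18kh\le q\le36kh$. In particular, $q\ge72$.

Let $A$ be the set of polynomials over $\mathbb F_q$ of degree less than $6h$, so that $n=q^{6h}$. Distinct $a,b\in A$ satisfy

$$
|\{s\in\mathbb F_q: a(s)=b(s)\}|<6h\le \frac q{3k}. \tag{4}
$$

A *signal* is a vector $z$ with coordinates $z(s,t)\in[0,1]$, for $s,t\in\mathbb F_q$. Pointer $a$ is represented by the signal $e_a$, which is $1$ where $t=a(s)$ and $0$ elsewhere. Define the linear functions

$$
\mu(z)=\frac1q\sum_{s,t}z(s,t),\qquad d(z,a)=\frac1q\sum_s\sum_{t\ne a(s)}z(s,t).
$$

These are the total mass of $z$ and the mass that disagrees with $a$. We have $0\le d(z,a)\le\mu(z)$, $\mu(e_a)=1$ and $d(e_a,a)=0$. By (4), $d(e_b,a)\ge1-1/(3k)$ for $b\ne a$.

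### B. Blocks

The linear system is a tree of *blocks*. A block of level $j$ is responsible for $k^j$ consecutive tables, whose composition we denote by $F$. It is attached to two signals $u$ and $v$, called its *ports*, which are owned by its parent.

A block of level $0$ owns no variables. Its inequalities are

$$
d(v,F(a))\le\Big(1+\frac1k\Big)d(u,a)\qquad\text{for all } a\in A. \tag{5}
$$

For a block of level $j\ge1$, write $F=F_k\circ\cdots\circ F_1$, where each $F_i$ comprises $k^{j-1}$ tables. The block has one *replica* for each $(s,t)\in\mathbb F_q^2$. For this replica it owns signals $z_0^{st},\dots,z_k^{st}$ and has $k$ children. The $i$th child is a block of level $j-1$ for $F_i$, with ports $z_{i-1}^{st}$ and $z_i^{st}$. The inequalities of the block itself are

$$
\mu(z_k^{st})\le u(s,t)\qquad\text{for all } s,t, \tag{6}
$$

$$
v\le\frac1q\sum_{s,t}z_k^{st}\qquad\text{in every coordinate}, \tag{7}
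$$

$$
\frac1q\sum_s d\big(z_0^{s,a(s)},a\big)\le\frac1{3k}\,d(u,a)\qquad\text{for all } a\in A. \tag{8}
$$

Finally, a *root block* owns two signals $u^\circ$ and $v^\circ$. Its only child is a block of level $h$ for all $T$ tables, with these signals as ports. Its inequalities are

$$
\mu(v^\circ)\ge1, \tag{9}
$$

$$
d(u^\circ,a_0)\le0. \tag{10}
$$

Only (5) depends on the tables, and each table occurs in $q^{2h}$ blocks of level $0$. There are at most $2q^{2h}T$ blocks in all, and each owns at most $q^5$ variables.

### C. Stability

**Lemma 2:**

(a) The system (5)–(10) has a solution.

(b) Suppose that values in $[0,1]$ violate each inequality by at most $\eta$. Then

$$
\|v^\circ-e_{a_T}\|_\infty\le7q^{h+1}\eta.
$$

*Proof:* (a) We show by induction on the level that the port values $(0,0)$ and $(e_b,e_{F(b)})$ extend to solutions of a block and its descendants. For $(0,0)$, set every variable to zero.

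Consider $(e_b,e_{F(b)})$ at level $0$. For $a=b$, both sides of (5) vanish. For $a\ne b$, the left side is at most $1$, and the right side is at least $(1+1/k)(1-1/(3k))\ge1$.

At a higher level, consider replica $(s,t)$. If $t\ne b(s)$, set its signals to zero. If $t=b(s)$, let them represent the pointers $b,F_1(b),\dots,F(b)$ in turn. The children have solutions by induction, and (6) and (7) hold with equality. The left side of (8) equals

$$
\frac{|\{s:a(s)=b(s)\}|}{q}\;d(e_b,a).
$$

It is zero for $a=b$. For $a\ne b$, it is at most $d(e_b,a)/(3k)$ by (4).

At the root, take $u^\circ=e_{a_0}$ and $v^\circ=e_{a_T}$.

(b) We claim that every block of level $j$ satisfies

$$
d(v,F(a))\le\Big(1+\frac1k\Big)d(u,a)+\eta_j\qquad\text{for all } a\in A, \tag{11}
$$

where $\eta_0=\eta$ and $\eta_j=3k\eta_{j-1}+(2q+3)\eta$. For $j=0$, this is (5).

Let $j\ge1$ and fix $a$. By (7),

$$
d(v,F(a))\le\frac1q\sum_{s,t}d\big(z_k^{st},F(a)\big)+q\eta. \tag{12}
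$$

We split the sum into two parts.

If $t\ne a(s)$, then (6) gives $d(z_k^{st},F(a))\le\mu(z_k^{st})\le u(s,t)+\eta$. These terms contribute at most $d(u,a)+q\eta$ to (12).

If $t=a(s)$, apply (11) successively to the $k$ children of the replica. Since $(1+1/k)^k<3$,

$$
d\big(z_k^{st},F(a)\big)\le3\,d\big(z_0^{st},a\big)+3k\eta_{j-1}.
$$

By (8), these terms contribute at most $d(u,a)/k+3\eta+3k\eta_{j-1}$. Adding the contributions proves (11).

Since $3k\le q$, we have $\eta_j\le q\eta_{j-1}+3q\eta$, and hence $\eta_h\le5q^h\eta$. Now (10) and (11) give $d(v^\circ,a_T)\le6q^h\eta$. So the coordinates of $v^\circ$ with $t\ne a_T(s)$ sum to at most $6q^{h+1}\eta$.

By (9), the other $q$ coordinates sum to at least $q-7q^{h+1}\eta$. Each is at most $1$, so each is at least $1-7q^{h+1}\eta$. ∎

This already gives a lower bound for structured linear programs.

**Corollary 1:** Suppose that a coordinator knows (6)–(10). In each round it sends arbitrary queries to all blocks of level $0$, and receives $T$ bits from each. After fewer than $T$ rounds, it finds values in $[0,1]$ that violate no inequality by more than $1/(15q^{h+1})$ with probability at most $0.01$.

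*Proof:* By Lemma 2, rounding $v^\circ$ in such a point gives $e_{a_T}$. Fix the random choices of the method, and let player $i$ answer for all blocks that contain $G_i$. Each player writes at most $C=2q^{2h}T^2$ bits; the factor $2$ is spare and will be used later. Lemma 1 bounds the success probability by

$$
\frac1n+T\sqrt{\frac Cn}=q^{-6h}+\sqrt2\,\Big(\frac kq\Big)^{2h}<0.01. \tag{13}
$$

∎

For $k=h^9$ and large $h$, the system has at most $T^{10}$ inequalities. Its treewidth is polylogarithmic in $T$, since the variables of each block together with its ports form the bags of a tree decomposition. Corollary 1 covers, for example, any interior-point method that learns about each block of level $0$ only through the value, gradient and Hessian of a barrier at one point per round, each entry having at most $T/(5q^4)$ bits. The choice of barrier is unrestricted.

## V. IMPLEMENTATION ON A MULTICAST TREE

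In this section, $U(x)=x$ and all minimum rates are zero.

### A. Groups, Links and Tests

Multiply (5) by $kq$, multiply (8) by $3kq^2$, and multiply the other inequalities by $q$. Each then has the form

$$
\sum_i\alpha_i\zeta_i\ge\beta, \tag{14}
$$

where the $\zeta_i$ are distinct scalar variables and the $\alpha_i$ are integers with $|\alpha_i|\le q$.

The root block has depth $0$, and the blocks of level $0$ have depth $h+1$. Add unused variables so that each block of depth at most $h$ owns exactly $q^5$ variables, and number them within the block.

*Groups.* For each depth $i\le h$ and each variable number, create $q$ *pairs* of groups, each with a positive and a negative group. We say that these pairs have depth $i$. All blocks of depth $i$ use the same pairs. A value $\zeta$ will be represented by rate $\zeta$ in each positive group and rate $1-\zeta$ in each negative group.

There are $P=(h+1)q^6$ pairs. We add one more group, called group $0$, so that $M=2P+1$.

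*Links.* Each block is a network node, joined by a link to its parent. The root block is joined to the source. The link entering a block of depth $i$ has one unit of capacity for each pair of depth at most $i$, and two units for each deeper pair. The link entering the root block has $q^2$ additional units.

*Tests.* A *test* at a block is a link from that block to a new leaf, which holds one receiver of every group. Some of these receivers are *members* of the test. A member has maximum rate $1$, except that a member from group $0$ has maximum rate $q^2$. The other receivers have maximum rate $0$.

Thus a test can be filled exactly when the rates available to its members add up to at least its capacity. We attach the following tests.

1. At each block of depth $i$, there is a test for every pair, with the two groups of the pair as members. Its capacity is $1$ if the pair has depth at most $i$, and $2$ otherwise. The root block also has a test of capacity $q^2$ whose only member is from group $0$.

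2. At each block, for each variable that it owns, there is a test of capacity $1$ for every choice of a positive group and a negative group from two different pairs of that variable.

3. For each inequality (14) of a block, other than (10), there is a test at that block. If $\alpha_i>0$, its members include $\alpha_i$ positive groups of $\zeta_i$. If $\alpha_i<0$, they include $|\alpha_i|$ negative groups of $\zeta_i$. Its capacity is $\beta+\sum_{\alpha_i<0}|\alpha_i|$.

4. At the root block, there is a test for every $a\in A$, formed by the rule in item 3 from the inequality $q\,d(u^\circ,a)\le0$. It has capacity $q(q-1)$ and one additional member, from group $0$.

The additional member in item 4 can fill its test alone. The distinguished receiver of Theorem 1 is the additional member for $a=a_0$. Its departure brings (10) into force.

All capacities are positive, so Assumption 1 holds. Every test for (5) has capacity $kq(q-1)$, whatever the table is. The tables therefore affect only the maximum rates of receivers below blocks of level $0$.

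To make the tree binary, replace the fan-out of each block by two balanced binary trees, one leading to its children and one to its tests. Give the new links capacity $M+q^2$, which never binds.

Each block has at most $n+P+q^7+2q^2+2\le2n$ tests, and each block of level $0$ has at least $n$. Hence

$$
q^{8h}TM\le N\le4q^{8h}TM. \tag{15}
$$

Since $4M\le q^7$, the size bounds of Theorem 1 hold. The depth is $O(h\log q)=O(\log N)$. Also, (15), $q^2>2000$ and $h\ge2$ give

$$
N\ge2000\,M^2q^{h+1}. \tag{16}
$$

### B. Near-Optimal Rates Reveal the Last Pointer

For each coordinate $v^\circ(s,t)$, take its first pair and the test for that pair in item 1 at the root block. Call the positive member of this test the *indicator* for $(s,t)$.

**Lemma 3:** After the departure, in every $(1/N)$-optimal vector, the rate of the indicator for $(s,t)$ is within $0.01$ of $e_{a_T}(s,t)$.

*Proof:* Total utility is the sum of the loads of all tests. We first show that all tests can be filled at once.

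Take a solution from Lemma 2(a), with unused variables set to zero. On the link entering a block of depth $i$, make the following rates available:

- A pair of depth at most $i$ gets $(\zeta,1-\zeta)$, where $\zeta$ is the corresponding variable of the block or of its ancestor.
- A deeper pair gets $(1,1)$.
- Group $0$ gets $q^2$ at the root block and zero elsewhere.

These rates meet the link capacities and do not increase down the tree. At every test, the rates available to the members add up to at least its capacity. Scaling them down within each test fills it exactly.

Now put $\varepsilon=1/N$ and take any $\varepsilon$-optimal vector. By the preceding argument, each test has load within $\varepsilon$ of its capacity.

Fix a block and consider the group rates on the link entering it. They are at least the rates of the corresponding receivers in its tests. The tests in item 1 involve disjoint sets of groups, and their capacities add up to the capacity of this link. There are at most $P+1$ of them. Hence the groups of any one of these tests have total rate at most its capacity plus $P\varepsilon$.

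For a variable owned by the block, let $y_w^+$ and $y_w^-$ be the rates of its $w$th pair on this link. Items 1 and 2 give

$$
y_w^++y_w^-\le1+P\varepsilon,\qquad y_w^++y_{w'}^-\ge1-\varepsilon\qquad\text{for all } w,w'.
$$

Assign the variable the value $\zeta=y_1^+\in[0,1]$. These inequalities imply $|y_w^+-\zeta|\le(P+1)\varepsilon$, and therefore

$$
y_w^+\le\zeta+M\varepsilon,\qquad y_w^-\le1-\zeta+M\varepsilon. \tag{17}
$$

The bounds (17) also hold on all links further down.

Substitute them into the tests of item 3, and into the test for $a_0$ in item 4. Each test has at most $M$ members, so each inequality (14) is violated by at most $(M^2+1)\varepsilon$. The scaling factors were at least $1$. Thus (5)–(10) hold to within $\eta=2M^2\varepsilon$. Lemma 2(b) and (16) give

$$
\|v^\circ-e_{a_T}\|_\infty\le0.007. \tag{18}
$$

Finally, consider the indicator for a coordinate with value $\zeta$. Its rate is at most $\zeta$, and at least $1-\varepsilon-y_1^-\ge\zeta-M\varepsilon$. Since $M\varepsilon<0.001$, the lemma follows. ∎

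### C. Proof of Theorem 1

Fix the random choices of the algorithm. Let player $i$ simulate every block of level $0$ that contains $G_i$, together with all nodes below it. In each iteration, the player writes on the board the backward packets that leave these blocks. When the distinguished receiver departs, write $a_0$ on the board.

The rest of the network has no other private data. All its packets, and the rates named by the indicators, can therefore be computed from the board. In particular, the forward packets entering the blocks of level $0$ are determined by the earlier rounds. Each iteration is thus one round of the game in Lemma 1.

Each player simulates $q^{2h}$ blocks for at most $2T$ iterations, and so writes at most $2q^{2h}T^2$ bits.

Suppose that the named vector is within $1/3$ of a $(1/N)$-optimal vector. By Lemma 3, rounding the rates named by the indicators gives $e_{a_T}$, and hence $a_T$. By Lemma 1 and (13), this happens with probability less than $0.01$. ∎

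## VI. STRICTLY CONCAVE UTILITIES

Take $k=h^9$ with $h$ large, and use the instance of Section V after the departure. We call it the *linear instance*. It has $N\le T^{10}$ receivers by (3). Put $\delta=N^{-3}$.

### A. Proof of Theorem 2

Replace each rate interval $[0,B_r]$ by $[1,1+\delta B_r]$, and each capacity $c_l$ by $M+\delta c_l$. Give every receiver the utility $U$. We call this the *shifted instance*. It satisfies Assumptions 1 and 2 for large $h$.

Every link carries all $M$ groups. So $\mathbf 1+\delta x$ is feasible for the shifted instance exactly when $x$ is feasible for the linear one. By Taylor's theorem, there is a constant $\kappa$, depending only on $U$, such that

$$
|U(1+\delta x_r)-U(1)-\delta U'(1)x_r|\le\kappa\delta^2q^4\qquad\text{for } 0\le x_r\le q^2.
$$

Suppose that $\mathbf 1+\delta x$ is $N^{-5}$-optimal. Then the gap of $x$ in the linear instance is at most

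$$
\frac{N^{-5}+2N\kappa\delta^2q^4}{\delta U'(1)}=\frac{1+2\kappa q^4}{U'(1)N^2}\le\frac1N. \tag{19}
$$

The last inequality holds for large $h$ because $N\ge q^{16}$.

Each receiver can apply and undo this change of variables by itself. Theorem 2 therefore follows from Theorem 1, with no initial iterations. ∎

### B. Proof of Theorem 3

Start from the shifted instance with $U=\ln$. Its rates encode $a_T$ through differences of order $\delta$. We add receivers whose entire rates are of that order.

Replace every existing receiver by $N^6$ identical receivers at the same leaf. Call these the *main* receivers.

For each $(s,t)$, attach to the root block a *probe* link of capacity $1+1.1\delta$. Use nonbinding intermediate links to keep the tree binary. The probe leads to a leaf with two kinds of receivers:

- There are $30/\delta$ *heavy* receivers, in the group of the indicator for $(s,t)$. Each has rate interval $[1,1+\delta]$.
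- There is one *light* receiver, in group $0$, with rate interval $[\delta/20,2\delta]$.

Assumptions 1 and 2 still hold. The optimum is unique, so identical receivers have equal rates in it.

The utility of one probe varies by at most $30+\ln40<34$. Hence the utility of all probes varies by at most $34q^2\le N$. Any feasible allocation to the main receivers remains feasible when the probe receivers are added at their minimum rates. It follows that the main part of the optimum is $N/N^6=N^{-5}$-optimal for the shifted instance. By (19), the proof of Lemma 3 applies to it.

Fix $(s,t)$, and let $\zeta$ be the value that this proof assigns to $v^\circ(s,t)$. Write the optimal heavy rate as $1+\delta\theta$. We claim that

$$
\zeta\le\theta\le\zeta+M/N. \tag{20}
$$

For the upper bound, consider the link entering the root block. The main receivers give the heavy group rate $1+\delta\zeta$ on it. By the tests in item 1, they leave at most $\delta M/N$ of its capacity unused.

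For the lower bound, suppose that $\theta<\zeta$. A small increase in the heavy rate then affects no binding link except possibly the probe. If the probe is not full, the increase improves utility. If it is full, the light rate exceeds $\delta/10$, so its marginal utility is less than $10/\delta$. The combined marginal utility of the heavy receivers is at least $15/\delta$. Moving a little rate to them again improves utility. Both cases contradict optimality, which proves (20).

The light receiver takes all the remaining capacity of the probe, since group $0$ already has rate at least $1$ at the root block. Its optimal rate is therefore $\delta(1.1-\theta)$. By (18) and (20), this rate is

$$
\text{at least }1.09\,\delta\ \text{ if } e_{a_T}(s,t)=0,\qquad \text{at most }0.11\,\delta\ \text{ if } e_{a_T}(s,t)=1.
$$

If all light receivers name rates within a factor of two of their optimal rates, comparing these rates with $\delta/3$ determines $a_T$. The probes lie outside the blocks of level $0$, so the simulation of Section V-C applies unchanged. With $T$-bit feedback and fewer than $T$ iterations, the probability of success is less than $0.01$.

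The new number of receivers is

$$
N'=N^7+q^2(30N^3+1)\le2N^7\le T^{71}.
$$

The depth is $O(\log N')$, and the number of groups is unchanged. This proves the theorem with $N'$ in place of $N$. ∎

## VII. CONCLUDING REMARKS AND FUTURE WORK

Merging feedback at the nodes of a multicast tree makes each iteration scalable. We have shown that, with polylogarithmically many groups, no way of merging it into short packets gives polylogarithmic convergence time at high accuracy, even on a shallow single-source tree.

These are asymptotic worst-case results. They do not rule out fast convergence on typical networks, or fast approximation of total utility to a fixed relative error. The constants were not optimized; for instance, the polynomial bounds use $O((\log N)^{61})$ groups.

Several questions remain. Our construction needs the number of groups to grow, so it does not decide whether polylogarithmically many iterations suffice for a fixed number of groups. The exponent $1/10$ is far from the exponent $1/2$ of interior-point methods. Finally, the optimal rates in Theorem 3 differ from one another by a polynomial factor. It would be useful to know whether a constant-factor approximation for every receiver remains hard when all the proportionally fair rates are comparable.
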